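\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\reg}{\operatorname{reg}}
\newcommand{\conv}{\operatorname{conv}}

\title{\Large Bounding the Cost of Fixed Customer Segments\\ in Targeted Marketing with Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Firms often assign marketing actions to segments rather than to individual customers. \citet{lsz} measured what this costs one retailer under volume and similarity constraints. We ask how far a better segmentation can reduce the cost. Profits are bounded, each customer receives at most one of a fixed number $J$ of actions, and the same constraints on action rates apply in each of $K$ zones, such as zip codes. The firm knows all profits, but must choose its $K^*$ segments before the constraint parameters are set. With one action and zones of equal size, the loss per customer can be held to $O((K^*)^{-2})$ for every $K$. With two or more actions, we construct populations in which every segmentation loses $\Omega(\min\{(K/K^*)^{2/J},(\log K^*)^{-2}\})$ on average over the parameters. This is tight when $K\le K^*/(\log K^*)^J$. For larger $K$ it is tight up to powers of $\log\log K^*$, under a smoothness condition on the optimal profit. Without that condition a loss of $(\log K^*)^{-1+o(1)}$ is achievable, and no better exponent holds for all $J$.

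\medskip
\noindent\emph{\textbf{Keywords}}: Targeting, segmentation, linear programming, fairness, lower bounds, discrepancy
\end{abstract}

\section{Introduction}\label{sec:intro}

Customer segments tend to outlast the campaigns that use them. They are built into sales territories and mailing systems, while budgets and fairness rules are revised each season. A firm that targets segments therefore needs one segmentation that works under many different constraints.

\citet{lsz} formulate constrained targeting as a linear program. \textit{Volume} constraints limit how often actions are used in each zip code, and \textit{similarity} constraints limit how much their use differs between zip codes. The authors compare Individual Personalization with Constraints (IPwC) to Segment Personalization with Constraints (SPwC), in which all members of a segment receive the same lottery over actions. The profit gap between the two is their measure of the value of solving the larger problem. In their data the gap widens as the constraints are imposed on finer zip codes, and they leave open whether this pattern is general.

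Their segments are based on zip codes, but their model allows any segmentation, including one that cuts across zip codes. One might expect segments designed from the profit estimates to remove nearly all of the gap. In related models of rationing and pricing, the loss from using a limited number of classes falls polynomially in that number.

We show that this expectation holds for one marketing action and fails for two. Suppose that the firm wants a loss of at most $\varepsilon$ per customer, and that the same constraints apply in each of $K$ equally large zip codes. With one action, $O(\varepsilon^{-1/2})$ segments are enough, whatever the value of $K$. With $J\ge2$ actions and small $\varepsilon$, the firm may need on the order of
\[
\min\bigl\{K\varepsilon^{-J/2},\ \exp(c_J\,\varepsilon^{-1/2})\bigr\}
\]
segments, where $c_J>0$. It must either segment each zip code separately, or use exponentially many segments.

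We also give segmentations that match both terms. The first is matched up to a constant. The second is matched up to logarithms in the exponent, provided that the optimal profit responds smoothly to the action rates. Finally, we show that kinks in this response can make segmentation more costly still when there are enough actions.

Section~\ref{sec:lit} reviews earlier work, and Section~\ref{sec:setup} sets out the model. Section~\ref{sec:results} presents the bounds, Section~\ref{sec:econ} interprets them, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

\section{Related Literature}\label{sec:lit}

Our question belongs to research on coarse policies. Our methods draw on decomposition and discrepancy theory.

\subsection{Personalization and Coarse Policies}

The closest rates come from rationing and pricing. \citet{wilson} shows that $m$ priority classes for a single good with uncertain supply lose an amount of order $m^{-2}$. \citet{byz} use quantization to obtain the rate $m^{-2/d}$ for menus of $m$ items in $d$ dimensions. Theorems~\ref{thm:one} and~\ref{thm:upper}(a) are versions of these familiar rates for our model, and serve as benchmarks. Theorem~\ref{thm:one} also uses ranks within groups to achieve parity, as in \citet{feldman}.

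\citet{zm} design a limited number of segments and treatments using optimal transport. \citet{egh} bound the value of personalized pricing. More recently, \citet{jl} study selling limited stock with few price levels, and \citet{armstrong} relates the welfare loss from service categories to squared allocation error. To our knowledge, earlier work does not determine the cost of one segmentation that must serve many separately constrained groups. The logarithmic rates, and the separation between one action and two, arise from that feature.

\subsection{Aggregation, Decomposition and Discrepancy}

SPwC aggregates the columns of a linear program. \citet{zipkin} bounds the loss from a given aggregation using dual prices. We use dual prices to bound the loss of all segmentations at once.

Our logarithmic upper bound divides customers into groups that each meet the constraints on their own. \citet{pop} use such divisions to speed up allocation problems. To make the groups representative, we use the theorem of \citet{bf}, the dyadic argument of \citet{beck}, and repeated halving \citep{mww}. The additional step here is to use a description of a customer's whole group as the segment label.

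\section{Constraints and Problem Setup}\label{sec:setup}

We first describe the two optimization problems, and then introduce the prices used to compare them.

\subsection{Problem Setup}

There are $I$ customers, divided into $K$ \textit{zones} $S_1,\dots,S_K$. These are the segments on which \citet{lsz} define their constraints. Customer $i$ yields incremental profit $p_i^j\in[-1,1]$ from action $j\in\{1,\dots,J\}$, and $p_i^0=0$ from no action. As in their application, each customer receives at most one action. A policy therefore gives customer $i$ a lottery
\[
x_i\in\Delta=\Bigl\{x\in\mathbb R^J_{\ge0}:\ \sum_{j=1}^Jx^j\le1\Bigr\},\qquad x_i^0=1-\sum_{j=1}^Jx_i^j .
\]
The vector of \textit{rates} in zone $k$ is $u_k=|S_k|^{-1}\sum_{i\in S_k}x_i$. The IPwC problem is
\begin{equation}\label{eq:ipwc}
\begin{aligned}
\max_{x\in\Delta^I}\quad&\sum_i p_i\cdot x_i\\
\text{s.t.}\quad&\underline u^j\le u_k^j\le\overline u^j&&\textbf{(Volume I)}\\
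&\underline c\le \mathbf c\cdot u_k\le\overline c&&\textbf{(Volume II)}\\
&u_k^j\le\lambda_j u_{k'}^j+g_j&&\textbf{(Similarity I)}\\
&\mathbf d\cdot u_k\le\gamma\,\mathbf d\cdot u_{k'}+h&&\textbf{(Similarity II)}
\end{aligned}
\end{equation}
for all $j,k,k'$, where $\lambda_j,\gamma\ge1$ and $g_j,h,\mathbf d\ge0$. Any constraint may be omitted. A \textit{campaign} is a choice of parameters for which \eqref{eq:ipwc} is feasible. This is the case of the original model in which the parameters, expressed in rates, do not depend on the zone or the customer. The restriction strengthens our lower bounds, and it is an assumption of our upper bounds.

Each inequality in \eqref{eq:ipwc} is linear and holds for all pairs $k,k'$, including $k=k'$. Taking convex combinations gives the \textit{hull property}: if the rates $u_1,\dots,u_K$ are feasible, then so are any rates $u_1',\dots,u_K'\in\conv\{u_1,\dots,u_K\}$.

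\subsection{Interpretation of the Loss}

A \textit{segmentation} is any map $\sigma$ from customers to $\{1,\dots,K^*\}$. The SPwC problem adds to \eqref{eq:ipwc} the requirement that $x_i$ depend only on $\sigma(i)$. It is always feasible, because the hull property allows every customer to receive the lottery $u_1$. The \textit{loss} of $\sigma$ in a campaign is the IPwC optimum minus the SPwC optimum, divided by $I$. It lies in $[0,2]$.

The segmentation may depend on all profits and zones, and the lotteries are reoptimized for each campaign. However, the segmentation may not depend on the campaign. This timing is essential, since otherwise the firm could solve IPwC first and then group customers by their optimal lotteries.

\subsection{Prices and Regular Campaigns}

For a set $G$ of customers, let $V_G(u)$ be the largest average profit of a policy on $G$ with rates $u$, and put $V_G(u)=-\infty$ for $u\notin\Delta$. Given prices $y\in\mathbb R^J$, with $y^0=0$, the \textit{surplus} of action $j$ for customer $i$ is $p_i^j-y^j$. A \textit{best response} is an action of largest surplus. Define the average best surplus and the \textit{regret} of a lottery by
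\[
\Phi_G(y)=\frac1{|G|}\sum_{i\in G}\max_{0\le j\le J}(p_i^j-y^j),\qquad
\reg_i(x;y)=\max_{0\le j\le J}(p_i^j-y^j)-(p_i-y)\cdot x\ge0 .
\]
Every policy on $G$ with rates $u$ satisfies
\begin{equation}\label{eq:identity}
\frac1{|G|}\sum_{i\in G}p_i\cdot x_i=\Phi_G(y)+y\cdot u-\frac1{|G|}\sum_{i\in G}\reg_i(x_i;y).
\end{equation}
By linear programming duality,
\begin{equation}\label{eq:dual}
V_G(u)=\min_y\{\Phi_G(y)+y\cdot u\}\qquad\text{for }u\in\Delta .
\end{equation}
We write $V_k$ and $\Phi_k$ when $G=S_k$. The constraints involve only rates, so an optimal IPwC policy earns $V_k(u_k)$ per customer in zone $k$.

\begin{definition}
Let $\Lambda\ge1$ and $\eta\ge0$. A campaign is $(\Lambda,\eta)$-regular if there are optimal IPwC rates $u_k$ and vectors $y_k$ such that, for every $k$,
\[
V_k(u_k+w)\ge V_k(u_k)+y_k\cdot w-\Lambda\|w\|_\infty^2-\eta\qquad\text{whenever }\|w\|_\infty\le1/\Lambda .
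\]
\end{definition}

Informally, the optimal rates are interior, and shadow prices do not jump when the rates change slightly. The term $\eta$ allows for the small kinks present in any finite population.

\section{Lower Bounds and Theoretical Guarantees}\label{sec:results}

We present four results, which are summarized in Table~\ref{tab:summary}. Throughout, $K^*\ge16$, logarithms are natural unless marked, and $c_J$ and $C_J$ are positive constants that depend only on $J$.

\begin{table}[h]
\centering\small
\caption{Worst-Case Loss of the Best Fixed Segmentation}\label{tab:summary}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline\hline
Setting&Lower bound&Upper bound\\
\hline
$J=1$, zones of equal size& &$(K^*)^{-2}$\\
$J\ge2$, $K\le K^*/(\log K^*)^J$&$(K/K^*)^{2/J}$&$(K/K^*)^{2/J}$\\
$J\ge2$, larger $K$, $(7J^2,0)$-regular campaigns&$(\log K^*)^{-2}$&$(\log K^*)^{-2+o(1)}$\\
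$J\ge r^2+r+1$, worst $K$, all campaigns&$(\log K^*)^{-(1+1/r)^2}$&$(\log K^*)^{-1+o(1)}$\\
\hline\hline
\end{tabular}

\smallskip
Notes. Factors that depend only on $J$ are omitted, and $r\ge2$ is an integer.
\end{table}

We begin with one action, where the number of zones does not matter.

\begin{theorem}\label{thm:one}
If $J=1$ and all zones have the same size, some segmentation has loss at most $8/\lfloor K^*/4\rfloor^2$ in every campaign.
\end{theorem}

\begin{proof}
Let $n$ be the zone size and $m=\lfloor K^*/4\rfloor$. Sort the profits in zone $k$ as $p_{k1}\ge\dots\ge p_{kn}$, and let $q_\rho$ be the average of $p_{k\rho}$ over zones. Divide $[-1,1]$ into $m$ equal intervals. Put two ranks $\rho$ in the same bin if they agree on $\lceil\rho m/n\rceil$ and on the interval containing $q_\rho$. Both labels are monotone in $\rho$, so there are fewer than $2m$ bins, each consisting of consecutive ranks. A bin with more than one rank has at most $2n/m$ ranks. Segment customers by their bin and by whether their profit is negative.

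Fix a campaign, and let $\alpha$ and $\beta$ be the smallest and largest zone rates in an optimal IPwC policy. Let $f_u(\rho)=\min\{1,\max\{0,nu-\rho+1\}\}$, which treats the top fraction $u$ of a zone. Let $\bar f_u$ be its average within bins. Apply $\bar f_\alpha$ to customers with negative profit and $\bar f_\beta$ to the others. Since $\bar f_\alpha\le\bar f_\beta$, all rates lie in $[\alpha,\beta]$, and they are feasible by the hull property.

Write $p=p^+-p^-$ with $p^+=\max\{p,0\}$. A policy with rate in $[\alpha,\beta]$ earns at most $\sum_\rho(p_{k\rho}^+f_\beta(\rho)-p_{k\rho}^-f_\alpha(\rho))$ in zone $k$. The profit lost in this zone is therefore at most
\[
\sum_\rho p_{k\rho}^+(f_\beta-\bar f_\beta)(\rho)-\sum_\rho p_{k\rho}^-(f_\alpha-\bar f_\alpha)(\rho).
\]
Each $f_u-\bar f_u$ has entries in $[-1,1]$, sums to zero, and is either zero or supported on one bin with more than one rank. Each of the two terms is thus at most $2n/m$ times the difference between the first and last $p_{k\rho}$ in that bin. Averaged over zones, this difference is at most $2/m$.
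\end{proof}

Our main result shows that a second action changes the rate from polynomial to logarithmic.

\begin{theorem}\label{thm:lower}
For every $J\ge2$, $K\ge1$ and $K^*\ge16$, there are a population with $K$ zones of equal size and a distribution over campaigns such that every segmentation has expected loss at least
\[
c_J\min\Bigl\{\Bigl(\frac K{K^*}\Bigr)^{2/J},\ \frac1{(\log K^*)^2}\Bigr\}.
\]
The campaigns use only Volume I upper bounds, and they are all $(7J^2,0)$-regular.
\end{theorem}

To see why a second action matters, consider what a segment label has to record. With one action, a customer switches at most once as the cap rises, and the label only has to say where. With two actions, a customer can remain nearly indifferent between them along a whole line of campaigns, on which both caps rise together. At each point of this line the better action depends on the shadow prices in that customer's zone. These prices are set by different marginal customers at different points.

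We use the profits of those marginal customers to encode a binary word of length $2N$ in each zone. Two customers with identical profits then need different segments if their zones carry different words. Pooling them causes an error of order $1/N$ in a fraction of order $1/N$ of the campaigns. There are exponentially many well-separated words, so a loss of order $1/N^2$ persists until $\log K^*$ is of order $N$, or until the zones are segmented separately. Appendix~\ref{app:lower} gives the proof.

The next theorem shows that this lower bound is nearly tight.

\begin{theorem}\label{thm:upper}
Let $J\ge1$ and $\theta=(\log\log K^*)^{2J+1}/\log K^*$. For every population:
\begin{enumerate}
\item[(a)] Some segmentation has loss at most $C_J(K/K^*)^{2/J}$ in every campaign.
\item[(b)] Some segmentation has loss at most $C_J\theta$ in every campaign, and at most $C_J\Lambda\theta^2+\eta$ in every $(\Lambda,\eta)$-regular campaign.
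\end{enumerate}
\end{theorem}

Part (a) pools similar customers within each zone. Part (b) divides each zone into groups of at most $m$ customers, each of which resembles the whole zone. A customer's label lists the rounded profits of everyone in the group, which takes $O(Jm\log m)$ bits. Each group can then meet the constraints by itself. Its demand at any prices differs from that of the zone by about $1/m$, and in a regular campaign the correction costs about $1/m^2$. Appendix~\ref{app:upper} gives the proof.

Our last result shows that regularity cannot simply be dropped.

\begin{theorem}\label{thm:kinks}
Let $r\ge2$ be an integer and $J\ge r^2+r+1$. For every $K^*\ge16$, there are a number $K$, a population with $K$ zones of equal size, and a distribution over campaigns such that every segmentation has expected loss at least
\[
c_J(\log K^*)^{-(1+1/r)^2}.
\]
The campaigns use only Volume I upper bounds.
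\end{theorem}

For $J=13$ the exponent is $16/9$, which is already below $2$. It tends to $1$ as $r$ grows, so the first bound in Theorem~\ref{thm:upper}(b) has the best exponent that is valid for all $J$. In the construction, several families of customers share one action, which runs short only when all of them have high demand at once. To ration only in that event, the labels must carry information about all of the families. Appendix~\ref{app:kinks} gives the proof.

\section{Economic Implications}\label{sec:econ}

The bounds have three implications for the comparison between IPwC and SPwC.

First, they give a worst-case counterpart to the pattern observed by \citet{lsz}. With the segments held fixed, those authors report gaps of \$16.06, \$19.12 and \$23.30 per 100 customers for $K=18$, $87$ and $229$. For $J\ge2$, the worst-case gap of the \textit{best} segmentation also grows with $K$. It has order $(K/K^*)^{2/J}$ until $K$ reaches $K^*/(\log K^*)^J$. This does not imply that the gap grows in every population, and our constants are too loose to predict its size in a particular dataset.

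Second, in this range of $K$ it is optimal in the worst case, up to a constant factor, to nest segments within zones. With one action, by contrast, the firm can reuse the same segments in all zones.

Third, the lower bound in Theorem~\ref{thm:lower} does not depend on the exact form of the constraints. It remains valid if we add any similarity constraints that equal rates satisfy, including the pair-specific tolerances used by \citet{lsz}. After doubling the number of zones, it holds with Similarity I constraints alone, although we do not claim regularity in that case. It also holds if zones may exceed their rate caps by a small multiple of the square root of the bound, provided that the caps hold on average across zones. We verify these variants in Appendix~\ref{app:lower}.

\section{Conclusion}\label{sec:conclusion}

We have bounded how much of the value of individual personalization a firm can recover with segments chosen before its constraints are set. With one action and equal zones, few segments are needed. With two or more actions and many zones, the worst-case loss falls only polylogarithmically in the number of segments.

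Several questions remain. Our logarithmic bounds for regular campaigns differ by powers of $\log\log K^*$. Without regularity, the exponent of $1/\log K^*$ lies between $1$ and $2$ and tends to $1$ as $J$ grows, but we have not determined it for any fixed $J\ge2$. Our upper bounds also do not cover customer-specific constraint weights, or several actions per customer.

\section*{Appendix}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\renewcommand{\theequation}{A\arabic{equation}}

We write $[N]=\{1,\dots,N\}$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $J$. We use Hoeffding's inequality in the following form: a sum of independent variables with ranges of lengths $\ell_i$ falls at least $s$ below its mean with probability at most $\exp(-2s^2/\sum_i\ell_i^2)$.

\subsection{Setting Shadow Prices with Volume Caps}\label{app:anchors}

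Both lower bounds use integer profits, which we divide by a number $Q$ at the end. They also share a device for controlling shadow prices.

Fix integers $H,T\ge1$ and a set of \textit{priced} actions. For each priced action $j$ and each \textit{level} $l\in[H]$, a zone contains $4T$ \textit{anchors}. Their profit is $4l+\zeta^j(l)$ from $j$, and $-1$ from every other action in $[J]$. The offsets $\zeta^j(l)\in\{-1,0,1\}$ may depend on the zone. All other customers are \textit{ordinary}. Given a level $a^j$ for each priced action, the zone's prices are $y^j=4a^j+\zeta^j(a^j)$ for priced actions and $y^j=0$ otherwise.

\begin{lemma}\label{lem:anchor}
Suppose that the ordinary customers are assigned best responses at $y$, and that the number receiving each priced action $j$ is within $T$ of an integer $D^j$. Let
\[
B^j=D^j+4T(H-a^j)+2T.
\]
The assignment extends to an assignment $\hat x$ of best responses on the whole zone that uses each priced action $j$ exactly $B^j$ times, and gives it to between $T$ and $3T$ of its anchors at level $a^j$. Every policy $x$ on the zone with $\sum_ix_i^j\le B^j$ for all priced $j$ satisfies
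\begin{equation}\label{eq:regret}
\sum_ip_i\cdot\hat x_i-\sum_ip_i\cdot x_i\ge\sum_i\reg_i(x_i;y).
\end{equation}
\end{lemma}

\begin{proof}
For the anchors of $j$, the best response is $j$ above level $a^j$ and no action below it. At level $a^j$ both are best responses. If $\hat D^j$ ordinary customers receive $j$, give $j$ to $2T+D^j-\hat D^j\in[T,3T]$ anchors at level $a^j$. Inequality \eqref{eq:regret} follows from \eqref{eq:identity}, because $\hat x$ has no regret, $y\ge0$, and $y$ vanishes on unpriced actions.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\paragraph{The population.}
Let
\[
N=\bigl\lceil\max\{4\log(2K^*),\,(2K^*/K)^{1/J}\}\bigr\rceil,\quad H=10N,\quad T=JN^{J-1},\quad Q=40N .
\]
All actions are priced. Each zone has one ordinary customer with profit vector $4b$ for every
\[
b\in\mathcal B=\{5N+2,\,5N+4,\dots,7N\}^J .
\]
Including anchors, a zone has $n=(1+40J^2)N^J$ customers. All profits lie in $[-Q,Q]$.

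Consider words $\xi\in\{-1,1\}^{2N}$ indexed by $l=3N+1,\dots,5N$. By Hoeffding's inequality, a Hamming ball of radius $N/2$ contains at most a fraction $e^{-N/4}$ of them. A greedy choice therefore gives $W=\min\{K,\lceil e^{N/4}\rceil\}$ words at pairwise distance more than $N/2$. Assign one of these words to each zone, using each at least $\lfloor K/W\rfloor\ge K/(2W)$ times. In a zone with word $\xi$, set $\zeta^1(l)=\xi_l$ for $3N<l\le5N$. All other offsets are zero. Our choice of $N$ ensures that
\begin{equation}\label{eq:many}
WN^J\ge2K^* .
\end{equation}

\paragraph{The campaigns.}
Draw $a$ uniformly from $\mathcal A=\{N+1,\dots,9N\}^J$. Let $y_\xi(a)$ be the resulting prices in a zone with word $\xi$. They differ from $4a$ only in the first coordinate, and by at most one.

Give each ordinary customer the best response of smallest index at prices $4a$, and let $D^j(a)$ be the number who receive $j$. Surpluses at $4a$ are multiples of $4$. Hence this choice remains a best response at $y_\xi(a)$, unless action $1$ is tied with another action at $4a$. A tie requires $b^1=a^1$, or $b^1-a^1=b^j-a^j$ for some $j\ge2$. At most $JN^{J-1}=T$ customers are affected.

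Lemma~\ref{lem:anchor} therefore applies in every zone, with the same numbers $B^j(a)$. Campaign $a$ imposes only the caps $u_k^j\le B^j(a)/n$. By \eqref{eq:regret}, $\hat x$ is optimal for IPwC, and the profit lost by any feasible policy is at least its total regret.

\paragraph{Customers who cannot share a segment.}
The \textit{type} of an ordinary customer is the pair $(\xi,b)$. For a function $x:\mathcal A\to\Delta$, let $R_{\xi,b}(x)$ be the average over $a$ of the regret of $x(a)$, for profits $4b$ and prices $y_\xi(a)$. Put $\kappa=4^{-J}/8$.

\begin{lemma}\label{lem:separate}
If $(\xi,b)\ne(\xi',b')$ are types, then $R_{\xi,b}(x)+R_{\xi',b'}(x)\ge\kappa/N$ for every $x$.
\end{lemma}

\begin{proof}
Suppose first that $b\ne b'$. By symmetry, assume $b'^j\ge b^j+2$ for some $j$. Consider the campaigns with $a^j=b^j+1$ and $a^l>7N$ for all $l\ne j$. They have probability $4^{-(J-1)}/(8N)\ge\kappa/N$. For the first type, every action in $[J]$ has surplus at most $-3$, so the regret is at least $3(1-x^0(a))$. For the second type, action $j$ has surplus at least $3$, so the regret is at least $3x^0(a)$. The regrets sum to at least $3$.

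Now suppose that $b=b'$ and $\xi\ne\xi'$. Consider the campaigns in which the words differ at position $a^1$, while $a^2=a^1+b^2-b^1$ and $a^l>7N$ for $l\ge3$. This value of $a^2$ lies in $[N+3,7N-2]$, so it is allowed. These campaigns have probability at least
\[
\frac{N/2}{(8N)^2}\,4^{-(J-2)}=\frac\kappa N .
\]
At prices $4a$, actions $1$ and $2$ have the same surplus $4(b^1-a^1)\ge8$, and no other action has positive surplus. Under one word, action $1$ leads every other action by at least $1$. Under the other, it trails action $2$ by $1$. The regrets are at least $1-x^1(a)$ and $x^1(a)$, which sum to $1$.
\end{proof}

\paragraph{The loss.}
Fix a segmentation. Let $x_s(a)$ be the lottery of segment $s$ in an optimal SPwC policy for campaign $a$. By Lemma~\ref{lem:separate}, for each $s$ at most one type has $R_{\xi,b}(x_s)<\kappa/(2N)$. By \eqref{eq:many}, at least $WN^J/2$ types therefore have expected regret at least $\kappa/(2N)$ in every segment. Each type has at least $K/(2W)$ customers. After rescaling, the expected loss is at least
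\begin{equation}\label{eq:final}
\frac1{QKn}\cdot\frac{KN^J}4\cdot\frac\kappa{2N}=\frac{\kappa}{320(1+40J^2)N^2}.
\end{equation}
The definition of $N$ gives the stated bound.

\paragraph{Regularity.}
Let $\|w\|_\infty\le1/(7J^2)$. Starting from $\hat x$, change the number of anchors that receive each action $j$ by $nw^j$. Treat higher levels first, and allow fractions. Put $m=n|w^j|$. There are at least $N$ levels on each side of $a^j$, and $m\le4TN$ because $J\ge2$. The change is therefore possible.

If $m\le T$, only anchors at level $a^j$ are moved, and there is no regret. Otherwise the anchors moved lie within $\lceil(m-T)/(4T)\rceil\le m/T$ levels of $a^j$. The regret per unit moved is then at most $4m/T+2\le6m/T$. Summing over $j$, the rescaled regret per customer is at most
\[
\frac{6Jn^2\|w\|_\infty^2}{TQn}=\frac{6(1+40J^2)}{40}\|w\|_\infty^2\le7J^2\|w\|_\infty^2 .
\]
By \eqref{eq:identity}, the campaign is $(7J^2,0)$-regular with prices $y_\xi(a)/Q$. This proves Theorem~\ref{thm:lower}.\qed

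\paragraph{The variants in Section~\ref{sec:econ}.}
The policy $\hat x$ has the same rates in every zone. Adding constraints that it satisfies leaves the IPwC optimum unchanged and cannot raise the SPwC optimum.

To use Similarity I alone, pair each zone $k$ with a new zone $k'$ of $n$ customers, whose rescaled profit is $-1$ from every action in $[J]$. Replace the caps by Similarity I constraints with $\lambda_j=1$ and $g_j=B^j(a)/n$. The policy $\hat x$, with no action in the new zones, is feasible. Any feasible policy exceeds the old caps in zone $k$ by at most $u_{k'}$. Rescaled prices lie in $[0,1]$, so the resulting gain in \eqref{eq:identity} is at most the profit lost in zone $k'$. Thus \eqref{eq:final} holds with a further factor $1/2$.

Finally, in the original population, let $v_k$ be the rates minus the caps. Suppose that $v_k^j\le\tau$ for some $\tau\ge0$, and that $\sum_kv_k\le0$. The prices in zone $k$ equal the common nonnegative vector $4a-(1,0,\dots,0)$, plus an amount in $[0,2]$ in the first coordinate. The price term in \eqref{eq:identity} therefore adds at most $2\tau/Q$ per customer. Our regret bound did not use feasibility, so half of \eqref{eq:final} remains when $\tau\le c_J/N$.

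\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\paragraph{Part (a).}
Fix an integer $m\ge1$ and a zone with $n$ customers. For each pair $0\le j<l\le J$, choose at most $2m+1$ thresholds for the difference $p^l-p^j\in[-2,2]$. Use $m+1$ equally spaced points, together with the order statistics of ranks $\lceil sn/m\rceil$ for $s\in[m]$. Each open interval between consecutive thresholds has length at most $4/m$ and contains at most $n/m$ customers.

Put two customers of the zone in the same segment if they compare in the same way (below, equal or above) with every threshold. The segments are faces of an arrangement of $O(m)$ hyperplanes in $\mathbb R^J$, so there are $O(m^J)$ of them.

Given a campaign, take an optimal IPwC policy. By \eqref{eq:identity} and \eqref{eq:dual}, it has no regret in this zone at some prices $y$. Average its lotteries within segments, which preserves the rates. Suppose that customer $i$ now receives, with positive probability, an action $j$ that is worse than a best response $l$. Then $j$ is a best response for some $i'$ in the same segment, so
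\[
p_i^l-p_i^j>y^l-y^j\ge p_{i'}^l-p_{i'}^j .
\]
Thus $i$ and $i'$ lie in the one open interval for this pair that contains the price difference. The regret of $j$ for $i$ is at most $4/m$, and at most $\binom{J+1}2n/m$ customers are affected. By \eqref{eq:identity}, the loss is $O(m^{-2})$.

The total number of segments is $O(Km^J)$, so we may take $m=\Theta((K^*/K)^{1/J})$. If $K^*/K$ is too small to allow $m=1$, use one segment and the bound $2$ on the loss.

\paragraph{Part (b).}
Let $A_j(y)$ be the set of customers whose best response of smallest index at $y$ is $j$. We need the following standard consequence of the Beck--Fiala theorem.

\begin{lemma}\label{lem:groups}
There is $m_0=m_0(J)$ such that, for $m\ge m_0$, every zone $S_k$ can be partitioned into groups $G$ of size at most $m$ with
\[
\left|\frac{|G\cap A_j(y)|}{|G|}-\frac{|S_k\cap A_j(y)|}{|S_k|}\right|\le\delta=O\Bigl(\frac{(\log m)^{2J}}m\Bigr)\qquad\text{for all }j\text{ and }y.
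\]
\end{lemma}

\begin{proof}
Let $S$ be a set of $n$ customers, and put $\ell=1+\lceil\log_2n\rceil$. Fix $j\in\{0,\dots,J\}$. For each $l\ne j$, sort $S$ by decreasing $p^j-p^l$. The set $S\cap A_j(y)$ is an intersection of initial segments of these $J$ orders. Each initial segment is a disjoint union of at most $\ell$ dyadic intervals of ranks. Hence $S\cap A_j(y)$ is a disjoint union of at most $\ell^J$ \textit{boxes}, where a box is an intersection of one dyadic interval from each order. Counting all $j$, each customer lies in at most $(J+1)\ell^J$ boxes.

The Beck--Fiala theorem states that if every element lies in at most $D$ sets of a finite set system, then some coloring by $\pm1$ has absolute sum at most $2D$ on every set. We obtain a coloring $\chi$ whose absolute sum is at most $d(n)=2(J+1)^2\ell^{2J}$ on $S$ and on each $R=S\cap A_j(y)$. Choose $m_0\ge e^{2J}$ so that $d(n)\le n/3$ for $n>m_0$. For such $n$, both color classes $S^\pm$ have size in $[n/3,2n/3]$, and
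\[
\left|\frac{|S^\pm\cap R|}{|S^\pm|}-\frac{|R|}n\right|=\frac{\bigl|\chi(R)-\chi(S)|R|/n\bigr|}{2|S^\pm|}\le\frac{3d(n)}n .
\]
Starting from $S_k$, split every set with more than $m$ customers in this way. The successive ancestors of a final group have sizes at least $m,(3/2)m,(3/2)^2m,\dots$. Their errors sum to $O((\log m)^{2J}/m)$.
\end{proof}

Apply the lemma in each zone, and round every profit to the nearest multiple of $m^{-2}$. Label a customer by the list of rounded profit vectors in the customer's group, together with the customer's position in that list. There are at most $m^2(2m^2+1)^{Jm}$ labels, and these are our segments. We can take $m=\Theta(\log K^*/\log\log K^*)$, so that $\delta$ and $1/m$ are both $O(\theta)$. If this does not allow $m\ge m_0$, then $K^*$ is bounded in terms of $J$, and the bound $2$ suffices.

Fix a campaign with optimal rates $u_1,\dots,u_K$, and let $P$ be their convex hull. For each list, choose lotteries that maximize its rounded profit subject to their average lying in $P$. Use these lotteries in every group with that list. This is a segment-level policy. The rates of every zone lie in $P$, so it is feasible by the hull property. Since $u_k\in P$, a group $G\subseteq S_k$ earns at least $V_G(u_k)-m^{-2}$ per customer.

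It remains to compare $V_G(u_k)$ with $V_k(u_k)$. The function $\Psi_G=\Phi_G-\Phi_k$ is continuous and piecewise linear. By Lemma~\ref{lem:groups}, its partial derivatives are at most $\delta$ in absolute value away from finitely many hyperplanes. It is therefore $\delta$-Lipschitz in the $\ell_1$ norm. Moreover, $\sum_{G\subseteq S_k}|G|\Psi_G(y)=0$ for every $y$. Let $z$ attain the minimum in \eqref{eq:dual} for $V_G(u_k)$. For any $y$,
\begin{equation}\label{eq:compare}
V_G(u_k)\ge\Psi_G(y)+\Phi_k(z)+z\cdot u_k-\delta\|z-y\|_1 .
\end{equation}

We may assume that $\|z\|_\infty\le2$. To see this, allow a price $z^0$ for no action and use $\sum_{j=0}^Jz^ju_k^j$ as the linear term in \eqref{eq:dual}. The objective is then invariant under a common shift of all prices. Lowering every price above $\min_jz^j+2$ to that value changes no best surplus and does not raise the objective. Now shift so that $z^0=0$.

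Taking $y=0$ in \eqref{eq:compare} gives $V_G(u_k)\ge\Psi_G(0)+V_k(u_k)-2J\delta$. Averaging over groups, weighted by size, bounds the loss by $2J\delta+m^{-2}=O(\theta)$.

Now suppose that the campaign is $(\Lambda,\eta)$-regular, and use the rates and prices in the definition. If $\delta\le1/\Lambda$, take $y=y_k$ and $w=-\delta\operatorname{sign}(z-y_k)$. Then \eqref{eq:compare} and \eqref{eq:dual} give
\[
V_G(u_k)\ge\Psi_G(y_k)+V_k(u_k+w)-y_k\cdot w\ge\Psi_G(y_k)+V_k(u_k)-\Lambda\delta^2-\eta .
\]
The vector $y_k$ is common to all groups in the zone, so the first term again averages to zero. If $\delta>1/\Lambda$, use $2J\delta\le2J\Lambda\delta^2$ instead. In both cases the loss is $O(\Lambda\theta^2)+\eta$.\qed

\subsection{Proof of Theorem \ref{thm:kinks}}\label{app:kinks}

\paragraph{The population.}
Put $t=r+1$ and $M=N^r$, where $N$ is chosen below. Action $1$ is unpriced, and we call it the \textit{shared} action. There are $tr$ priced actions, indexed by $(\nu,j)\in[t]\times[r]$. Any further actions are unpriced and have profit $-1$ for everyone. Use anchors with zero offsets and
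\[
H=N,\qquad T=\binom{r+1}2 2^{r-1}N^{r-1},\qquad Q=6N .
\]

For each \textit{family} $\nu\in[t]$ and each $b\in[N]^r$, a zone contains a \textit{block} of $2^{r-1}$ ordinary customers. They are indexed by the vectors $e\in\{-1,1\}^r$ in one of the two parity classes. Customer $(\nu,b,e)$ has profit $1$ from the shared action, $1+4b^j+e^j$ from action $(\nu,j)$, and $-1$ from every other action in $[J]$. Let $\xi_\nu(b)=1$ if the block's class contains $(-1,\dots,-1)$, and $\xi_\nu(b)=0$ otherwise. There is one zone for every $\xi\in\{0,1\}^{tM}$. All zones have the same size $n=O(M)$.

\paragraph{The campaigns.}
Draw $a=(a_1,\dots,a_t)$ uniformly from $([N]^r)^t$, so that action $(\nu,j)$ has price $4a_\nu^j$. Call customer $(\nu,b,e)$ a \textit{claimant} if $4(b^j-a_\nu^j)+e^j<0$ for all $j$. For a claimant, the shared action leads every other choice by at least $1$. For everyone else it is not a best response.

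A block has no claimants if $b^j>a_\nu^j$ for some $j$. Otherwise, let $f$ be the number of coordinates in which $b$ and $a_\nu$ agree. If $f<r$, the block has $2^{r-1-f}$ claimants under either parity. If $f=r$, it has $\xi_\nu(b)$ claimants. The zone therefore has $\Gamma(a)+\sum_\nu\xi_\nu(a_\nu)$ claimants, where $\Gamma(a)$ does not depend on the zone.

If the numbers $0,b^1-a_\nu^1,\dots,b^r-a_\nu^r$ are distinct, all members of the block have the same unique best response, whatever its parity. Let $D^{(\nu,j)}(a)$ count the customers in such blocks who choose $(\nu,j)$. The other blocks of family $\nu$ contain at most $T$ customers. Lemma~\ref{lem:anchor} thus applies, with caps on the priced actions that are the same in all zones. Campaign $a$ imposes these caps, and also allows at most $\Gamma(a)+t-1$ uses of the shared action in each zone.

Call $(\xi,a)$ \textit{congested} if $\xi_\nu(a_\nu)=1$ for all $\nu$. This has probability $2^{-t}$ over a uniformly chosen zone. Fix a segmentation and an optimal SPwC policy $x(a)$ for each campaign. Define
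\[
z_i(a)=\begin{cases}1-x_i^1(a)&\text{if $i$ is a claimant at $a$,}\\0&\text{otherwise.}\end{cases}
\]
Let $F(\xi,a)$ be the profit lost in zone $\xi$, before rescaling. It is nonnegative, because IPwC decomposes by zone. If $(\xi,a)$ is congested, the cap on the shared action is one less than the number of claimants. If not, $\hat x$ is feasible and \eqref{eq:regret} applies. Summing over the customers of the zone, we obtain
\begin{equation}\label{eq:cases}
\sum_iz_i(a)\ge1\ \text{ if congested},\qquad F(\xi,a)\ge\sum_iz_i(a)\ \text{ otherwise}.
\end{equation}

\paragraph{Rationing cannot be confined to congested campaigns.}
For $z:([N]^r)^t\to[0,1]$, let $|z|=\sum_az(a)$. Let $U_\xi(z)$ be the same sum restricted to those $a$ for which $(\xi,a)$ is not congested.

\begin{lemma}\label{lem:ration}
Fix $z$ and $L\ge1$. With probability at least $1-e^{-L/(16t)}$ over a uniform $\xi$,
\begin{equation}\label{eq:ration}
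|z|\le2L^t+8t\,U_\xi(z).
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $|z|>2L^t$. Let $\mu_\nu(b)=\sum_{a:a_\nu=b}z(a)$. Call $b$ \textit{light} for $\nu$ if $\mu_\nu(b)\le|z|/L$. For each $\nu$, at most $L$ values are not light. The campaigns with no light coordinate therefore contribute at most $L^t<|z|/2$ to $|z|$. Hence, for some $\nu$, the light values have total weight $\omega\ge|z|/(2t)$.

Now $U_\xi(z)\ge\sum_{b\text{ light}}\mu_\nu(b)(1-\xi_\nu(b))$. This sum has mean $\omega/2$, and its squared coefficients sum to at most $\omega|z|/L$. By Hoeffding's inequality, it is below $\omega/4$ with probability at most $\exp(-\omega L/(8|z|))\le e^{-L/(16t)}$. Finally, $\omega/4\ge|z|/(8t)$.
\end{proof}

For an ordinary customer, the function $z_i$ is determined by $\sigma(i)$ and $(\nu,b,e)$. For an anchor it is zero. Across all zones, there are thus at most $Z=K^*t2^rM$ nonzero functions $z_i$. Take $L=16t\log(2^{t+1}Z)$. Call a zone \textit{good} if \eqref{eq:ration} holds for every function in this fixed collection. By a union bound, at most a fraction $2^{-t-1}$ of the zones are not good. In a good zone, \eqref{eq:cases} and \eqref{eq:ration} give
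\[
\#\{a:(\xi,a)\text{ is congested}\}\le\sum_i|z_i|\le2nL^t+8t\sum_aF(\xi,a).
\]
At least a fraction $2^{-t}-2^{-t-1}$ of all pairs $(\xi,a)$ are congested and have $\xi$ good. Dividing by $M^t$ and averaging over zones yields
\[
8t\;\mathbb E\,F(\xi,a)\ge2^{-t-1}-\frac{2nL^t}{M^t}.
\]
The last term is $O((\log K^*+\log N)^{r+1}/N^{r^2})$. Choose $N=\lceil C_J(\log K^*)^{(r+1)/r^2}\rceil$, with $C_J$ large enough to make this term at most $2^{-t-2}$. The expected loss per customer is then
\[
\frac{\mathbb E\,F(\xi,a)}{Qn}\ge\frac{2^{-t-2}}{8t\,Qn}=\Theta\bigl(N^{-(r+1)}\bigr)=\Theta\bigl((\log K^*)^{-(1+1/r)^2}\bigr).
\]
This proves Theorem~\ref{thm:kinks}.\qed

\end{document}
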